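# A Short Proof of the Convergence Bound for Online Portfolio Optimization under CV@R Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Chaabouni's bound on the error in the optimal value of a CV@R-penalized portfolio whose drifts and volatilities are estimated. One shift of a Gaussian variable and one triangle inequality replace the truncation and the moment computations of the original argument. The printed statement omits a factor $\kappa=\lambda/(1-\alpha)$, where $\lambda$ is the Lagrange multiplier and $\alpha$ the risk level, and it is false for large $\kappa$. We prove the bound with this factor restored for every $\kappa$, with the original error terms and probability. We also prove the inequality exactly as printed for $\kappa\le2$, where one of its two terms can be deleted, and we show that the threshold $2$ cannot be raised.

## Contents

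1. Introduction
2. Preliminaries
3. Previous Work
4. Our Results
5. An Example
6. Conclusion & Future Work

A. Omitted proofs

## 1 Introduction

Portfolio selection with a penalty on the Conditional Value at Risk (CV@R) has been studied by Rockafellar and Uryasev [RU00], who cast it as a convex program, and by Costa, Gadat and Huang [CGH25], who solve it by stochastic mirror descent when the law of the assets is known. Chaabouni [Cha23] runs the latter algorithm with parameters estimated from past prices. The main result of that thesis, [Cha23, Theorem 3], addresses a natural question: how far is the optimal value of the estimated problem from the true one? An answer requires three steps.

First, the error in the optimal value has to be reduced to an error in the returns. This is a standard stability argument. It is developed for stochastic programs by Rachev and Römisch [RR02], and applied to the CV@R by Prashanth and Bhat [PB19], among others.

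Second, the error in the returns has to be bounded in terms of the error in the parameters. The exponential is not Lipschitz and the Gaussian noise is unbounded, so this is where the work lies.

Third, the estimated parameters must be accurate with high probability. Chebyshev's inequality is enough for this.

Our contribution concerns the second step. Chaabouni bounds the remainder $e^y-1-y$ for each value of the noise, which requires a truncation and then four Gaussian integrals. We use instead that this remainder is nonnegative and has an explicit mean. It can therefore be integrated exactly, and only a single real number is left to estimate. The resulting proof uses none of the lemmas of [Cha23] and no stability theorem.

Section 2 fixes the notation, and Section 3 recalls the original statement and proof. Section 4 presents our theorem. Section 5 shows that the printed statement needs a correction. The remaining proofs are given in full in Appendix A.

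## 2 Preliminaries

Operations on vectors are taken coordinate by coordinate. We write $x_+=\max(x,0)$, and we denote by $\varphi$ and $\Phi$ the standard normal density and distribution function.

### 2.1 Portfolio structure

As in [Cha23], the $m$ assets are independent geometric Brownian motions with drifts $\mu\in\mathbb R^m$ and volatilities $\sigma\in\mathbb R_+^m$. Set $\xi=(\mu,\sigma^2)$ and $\nu=\mu-\sigma^2/2$. We observe $n\ge2$ vectors of log-returns $X_1,\dots,X_n$, whose entries $X_t^i\sim\mathcal N(\nu_i,\sigma_i^2)$ are independent. The online method maintains the estimators
$$\hat\nu_n=\frac1n\sum_{t=1}^nX_t,\qquad \hat\sigma_n^2=\frac1{n-1}\sum_{t=1}^n(X_t-\hat\nu_n)^2,\qquad \hat\mu_n=\hat\nu_n+\frac{\hat\sigma_n^2}2 .$$
We set $\hat\xi_n=(\hat\mu_n,\hat\sigma_n^2)$ and name the three errors
$$\delta=\hat\mu_n-\mu,\qquad a=\hat\nu_n-\nu,\qquad d=\hat\sigma_n-\sigma .$$
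The error $a$ is written $\hat\alpha_n-\alpha$ in [Cha23]. We reserve $\alpha$ for the risk level. Since $\hat\sigma_n^2-\sigma^2=2\sigma d+d^2$, we have
$$\delta=a+\sigma d+\frac{d^2}2. \tag{1}$$

### 2.2 Problem

Let $N$ be a standard Gaussian vector in $\mathbb R^m$, independent of the observations. The true and estimated returns are
$$Z=e^{\nu+\sigma N},\qquad Z'=e^{\hat\nu_n+\hat\sigma_nN}=Z\,e^{a+dN}.$$
Throughout, $\mathbb E$ integrates over $N$ only, while $\mathbb P$ refers to the observations.

Fix $\lambda>0$ and $\alpha\in(0,1)$, and put $\kappa=\lambda/(1-\alpha)$. For $u\in\Delta_m=\{u\in\mathbb R_+^m:\sum_iu_i=1\}$ and $\theta\in\mathbb R$, the objective is
$$p_{\lambda,\xi}(u,\theta)=\mathbb E\big[h_\theta(\langle u,Z\rangle)\big],\qquad h_\theta(x)=-x+\lambda\theta+\kappa(x-\theta)_+ .$$
Replacing $Z$ by $Z'$ defines $p_{\lambda,\hat\xi_n}$. These are the functions (4) and (5) of [Cha23]. Both are continuous and, because $\kappa>\lambda>0$, tend to $+\infty$ as $|\theta|\to\infty$, uniformly in $u$. Their minima therefore exist, and the quantity to be bounded is
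$$D_n=\Big|\min_{\Delta_m\times\mathbb R}p_{\lambda,\xi}-\min_{\Delta_m\times\mathbb R}p_{\lambda,\hat\xi_n}\Big| .$$

### 2.3 Gaussian shift

The identity $e^{sx-s^2/2}\varphi(x)=\varphi(x-s)$ gives, for every measurable $f\ge0$,
$$\mathbb E[Z_if(N_i)]=e^{\mu_i}\,\mathbb E[f(N_i+\sigma_i)]. \tag{2}$$
This is the one-dimensional Cameron–Martin formula, familiar in finance as a change of numéraire [GER95].

## 3 Previous Work

The bound of [Cha23] involves the vectors
$$\mathcal A_n=e^\mu\Big[|\delta|+\frac e2\delta^2\Big],\qquad
\mathcal B_n=e^\mu\Big[|a|+\Big(\sqrt{\tfrac2\pi}+\sigma\Big)|d|+\frac e2\big((a+\sigma d)^2+d^2\big)\Big].$$
In $\mathcal B_n$ we have only regrouped the original terms $\frac e2a^2+\frac e2d^2(1+\sigma^2)+e\sigma ad$. Its probability involves the numbers
$$v_{n,i}=\frac{\sigma_i^2}n+\frac{\sigma_i^4}{2(n-1)},\qquad r_n=\prod_{i=1}^m(1-v_{n,i})_+,\qquad q_n=\prod_{i=1}^m\mathbb E\big[\mathbf 1_{\{|a_i+d_iN_i|\le1\}}\big].$$
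Theorem 3 of [Cha23] asserts that
$$D_n\le\|\mathcal A_n\|_\infty+\|\mathcal B_n\|_\infty \tag{3}$$
with probability at least $1-\epsilon_n:=q_n+r_n-1$, and that $1-\epsilon_n\to1$.

Three details of that statement need to be made precise.

- It prints $\sigma N$ in the exponent of $Z'$. The definition of $p_{\lambda,\hat\xi_n}$ and the proof both use $\hat\sigma_nN$, and we follow them.
- It has no positive parts in $r_n$. They change nothing once all $v_{n,i}\le1$, and without them the product could exceed $1$.
- The number $1-\epsilon_n$ depends on the observations. We obtain the deterministic probability bound $r_n$, which is at least $1-\epsilon_n$ for every sample.

The only earlier proof we know is the one in [Cha23, Appendix A.5]. It goes through five lemmas and a union bound over two events, one for the observations and one for $N$. We keep from it the use of the same $N$ in $Z$ and $Z'$, the uniform comparison of the two objectives, and the use of Chebyshev's inequality.

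That proof has two gaps. In its Lemma 9, a bound on $|Z-Z'|$ is derived when $|a+dN|\le1$ and is then integrated over all values of $N$. In its final step, the factor $\kappa$ multiplying the risk term is dropped. What the lemmas lead to is
$$D_n\le\|\mathcal A_n\|_\infty+\kappa\|\mathcal B_n\|_\infty, \tag{4}$$
and this yields (3) only for $\kappa\le1$. Our proof needs no condition on $N$, so the first gap does not arise. The second cannot be closed for all $\kappa$, as Section 5 shows.

## 4 Our Results

### 4.1 Estimating the portfolio parameters

A single event is needed, namely $G_n=\{\|\hat\mu_n-\mu\|_\infty\le1\}$.

**Proposition 1.** *We have $\mathbb P(G_n)\ge r_n\ge1-\epsilon_n$. Moreover, $1-\epsilon_n\to1$ almost surely.*

*Proof.* The mean and variance of a Gaussian sample are independent, with laws $\mathcal N(\nu_i,\sigma_i^2/n)$ and $\sigma_i^2\chi^2_{n-1}/(n-1)$. Hence $\delta_i$ is centered with variance $v_{n,i}$. Chebyshev's inequality and the independence of the assets give $\mathbb P(G_n)\ge r_n$, and $r_n\ge1-\epsilon_n$ because $q_n\le1$.

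Clearly $r_n\to1$. By Markov's inequality, $q_n\ge\prod_i(1-a_i^2-d_i^2)_+$, which tends to $1$ almost surely by the strong law of large numbers. $\square$

### 4.2 Rate of Convergence

**Theorem 2.** *Let $n\ge2$, $\lambda>0$ and $\alpha\in(0,1)$. On $G_n$, and hence with probability at least $r_n\ge1-\epsilon_n$, inequality (4) holds, and so does*
$$D_n\le\max(1,\kappa-1)\,\|\mathcal B_n\|_\infty. \tag{5}$$
*In particular, if $\kappa\le2$, then (3) holds on $G_n$, even without the term $\|\mathcal A_n\|_\infty$.*

Since $h_\theta$ is Lipschitz, the theorem reduces to the estimate $\mathbb E|Z'-Z|\le\mathcal B_n$. The shift (2) turns the left side into $e^\mu\,\mathbb E|e^Y-1|$ for a Gaussian $Y$, and we then integrate the inequality $|e^y-1|\le|y|+(e^y-1-y)$. Appendix A.1 contains the whole argument.

## 5 An Example

With one asset, the optimal value is explicit and (3) can be tested directly. Let $m=1$, $\sigma>0$ and $z=\Phi^{-1}(\alpha)$. The objective is convex in $\theta$, and its derivative $\lambda-\kappa\,\mathbb E[\mathbf 1_{\{Z>\theta\}}]$ vanishes at $\theta=e^{\nu+\sigma z}$. By (2),
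$$\min p_{\lambda,\xi}=-e^\mu+\kappa\,\mathbb E\big[Z\mathbf 1_{\{N>z\}}\big]=e^\mu\big(\kappa\,\Phi(\sigma-z)-1\big). \tag{6}$$
This agrees with the known formula for the CV@R of a lognormal variable [NKU18, Proposition 9].

Formula (6) shows the problem with (3): its left side grows linearly in $\kappa$, while its right side does not depend on $\kappa$. The failure persists for large samples.

**Proposition 3.** *Let $m=1$ and $\kappa>2e^{z^2/2}$. For every $\mu$ and every sufficiently small $\sigma>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(D_n>\mathcal A_n+\mathcal B_n\big)>0 .$$

The proof is in Appendix A.2, and it plays no role in Theorem 2. It follows that, at every risk level, (3) does not hold with probability tending to $1$ once $\lambda$ is large. For $\alpha=1/2$ we have $z=0$, so this happens for every $\kappa>2$. Thus $\kappa\le2$ is exactly the range of $\kappa$ in which the printed theorem holds for all portfolios and all risk levels. The simulations of [Cha23] use $\kappa=0.7/0.95$, which lies in this range.

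## 6 Conclusion & Future Work

The convergence bound of [Cha23] follows from one estimate on two lognormal variables, which is proved by integrating the remainder of the exponential before bounding it. This gives the corrected bound (4) for all parameters, and the printed bound (3) for $\kappa\le2$.

Appendix A.1 uses only the marginal law of each $N_i$. For correlated assets, (4) and (5) therefore still hold on $G_n$, and a union bound gives $\mathbb P(G_n)\ge1-\sum_iv_{n,i}$.

Two questions are left open. For a fixed $\alpha\ne1/2$, we have not determined the largest $\kappa$ for which (3) holds. Also, like the original theorem, ours compares exact minima. A bound for the iterates of the online method would have to include the optimization error studied in [CGH25].

## A Omitted proofs

### A.1 Rate of convergence

The exponential series gives
$$0\le e^x-1-x\le x^2\sum_{k\ge2}\frac1{k!}=(e-2)x^2\qquad\text{for }|x|\le1. \tag{7}$$

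**Lemma 4.** *On $G_n$, we have $\mathbb E|Z'-Z|\le\mathcal B_n$ in every coordinate.*

*Proof.* Fix a coordinate and drop its index. Let $b=a+\sigma d$ and $Y=b+dN$. By (1), $\delta=b+d^2/2$, so $\mathbb E[e^Y]=e^\delta$. Since $e^y-1-y\ge0$ for every real $y$, the triangle inequality gives $|e^y-1|\le|y|+(e^y-1-y)$. Applying (2) to $|Z'-Z|=Z\,|e^{a+dN}-1|$, we obtain
$$e^{-\mu}\,\mathbb E|Z'-Z|=\mathbb E|e^Y-1|\le\mathbb E|Y|+(e^\delta-1-b).$$
The first term is at most $|a|+\sigma|d|+\sqrt{2/\pi}\,|d|$. For the second, note that $b^2=(\delta-d^2/2)^2\ge\delta^2-d^2$, because $\delta\le1$. Then (7) and $e\le3$ give
$$e^\delta-1-b\le\frac{d^2}2+(e-2)\delta^2\le\Big(e-\frac32\Big)(b^2+d^2)\le\frac e2(b^2+d^2).$$
The two bounds add up to $e^{-\mu}\mathcal B_n$. $\square$

*Proof of Theorem 2.* We work on $G_n$. The minima of two functions differ by at most their uniform distance, so it suffices to bound $|p_{\lambda,\hat\xi_n}-p_{\lambda,\xi}|$ at an arbitrary point $(u,\theta)$. By Lemma 4,
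$$\mathbb E|\langle u,Z'-Z\rangle|\le\langle u,\mathcal B_n\rangle\le\|\mathcal B_n\|_\infty .$$
The function $h_\theta$ has slopes $-1$ and $\kappa-1$, so it is $\max(1,\kappa-1)$-Lipschitz. This proves (5).

For (4), take the terms of $h_\theta$ separately. The term $\kappa(x-\theta)_+$ is $\kappa$-Lipschitz and contributes at most $\kappa\|\mathcal B_n\|_\infty$. The term $-x$ contributes $|\langle u,e^\mu(e^\delta-1)\rangle|$, which is at most $\|\mathcal A_n\|_\infty$ by (7). $\square$

### A.2 Failure of the printed bound

*Proof of Proposition 3.* By the sampling laws recalled in Proposition 1 and the central limit theorem, $\sqrt n\,(a,\hat\sigma_n^2-\sigma^2)$ converges in law to a pair of independent centered Gaussians with variances $\sigma^2$ and $2\sigma^4$. We have
$$\delta=a+\frac{\hat\sigma_n^2-\sigma^2}2,\qquad d=\frac{\hat\sigma_n^2-\sigma^2}{\hat\sigma_n+\sigma}.$$
Hence $\sqrt n\,(\delta,d)$ converges in law to a Gaussian vector $W$ with a positive density on $\mathbb R^2$.

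Expand (6) to first order in $(\mu,\sigma)$, and use $a=\delta-\sigma d-d^2/2$ in $\mathcal B_n$. As $(\delta,d)\to0$, this gives
$$e^{-\mu}(D_n-\mathcal A_n-\mathcal B_n)=F(\delta,d)+O(\delta^2+d^2),$$
where
$$F(x,y)=\big|(\kappa\Phi(\sigma-z)-1)\,x+\kappa\varphi(\sigma-z)\,y\big|-|x|-|x-\sigma y|-\Big(\sqrt{\tfrac2\pi}+\sigma\Big)|y| .$$
The function $F$ is continuous and positively homogeneous of degree one. Therefore $\sqrt n\,e^{-\mu}(D_n-\mathcal A_n-\mathcal B_n)$ converges in law to $F(W)$, and the portmanteau theorem yields
$$\liminf_{n\to\infty}\mathbb P(D_n>\mathcal A_n+\mathcal B_n)\ge\mathbb P(F(W)>0).$$
Finally,
$$F(0,1)=\kappa\varphi(\sigma-z)-\sqrt{\tfrac2\pi}-2\sigma\;\xrightarrow[\sigma\to0]{}\;\frac{\kappa e^{-z^2/2}-2}{\sqrt{2\pi}}>0 .$$
For small $\sigma>0$, the open set $\{F>0\}$ is thus nonempty, so $\mathbb P(F(W)>0)>0$. $\square$
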